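# An All-or-Nothing Law for Prediction under Arbitrary Interventions on the Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the response in a linear structural causal model is intervened, its conditional distribution given the predictors does not transfer to the test environment. Du and Xiang showed that unlabeled test data can repair a linear predictor after certain linear interventions. We allow the response and any given set of predictors to receive arbitrary nonlinear assignments, and ask when unlabeled test data can replace test labels. For Gaussian noise at the unintervened nodes and generic coefficients, the answer is all or nothing, and a simple graphical criterion decides it. If the criterion holds, $m$ unlabeled samples suffice to compete with any $N$ bounded functions of the Markov blanket at the supervised rate $(\log N)/m$, up to a polylogarithmic factor in $m$. If it fails, the minimax excess risk against two functions is bounded below at every sample size, even when the test distribution is identifiable. The impossibility result extends to non-Gaussian noise, and so does the positive result under a stronger graphical condition. The latter rests on an approximate Stein identity that needs no condition on the characteristic function of the noise. For bounded noise with a bounded density, this identity also shows that missing labels cost exactly an iterated logarithm in worst-case model selection.

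## 1. Introduction

Structural causal models (SCMs) describe a distribution shift as a change in the assignments of some variables. Most methods built on them assume that the assignment of the response $Y$ is unchanged, and look for predictors whose relation to $Y$ is invariant [1]–[3].

Du and Xiang [4] observed that an intervention on $Y$ leaves a trace in its children. Their *invariant matching property* (IMP) writes a best linear predictor of $Y$ as a fixed linear function of $X$ and of a regression among the predictors. That regression, called the prediction module, can be refitted on unlabeled test data. Their interventions keep the assignments linear, and their conditions are only sufficient. Their guarantees also discard the intervened children of $Y$, although these may carry most of the information about it. This leaves open the goal that motivates [4], which is to learn the optimal test predictor $\mathsf E_{\rm test}[Y\mid X]$. It is an instance of the mixed causal-anticausal adaptation problem raised in [5].

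We study this goal with no restriction on the form of the interventions. Given $m$ labeled test samples, one can match the best of any $N$ bounded predictors up to an excess risk of order $(\log N)/m$ [6], [7]. We ask for which graphs and intervention targets this remains possible without labels.

Consider the intervened nodes from which $Y$ or an intervened child of $Y$ can be reached. Call these nodes and their parents *exposed*. For Gaussian noise and generic coefficients, we prove the following.

> If some unintervened child of $Y$, or some parent of such a child, is not exposed, then unlabeled data attain the supervised rate up to logarithmic factors. Otherwise no method is uniformly consistent.

This is not a criterion for identifiability. In some models the unlabeled distribution determines the entire joint distribution, and learning is still impossible. The reason is that interventions at different nodes can cooperate through $Y$. On the positive side, we never recover the intervened assignments. Doing so would be a deconvolution problem, with logarithmic rates under Gaussian noise [8].

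### A. Further Related Work

Unlabeled test data have been used to correct label shift [9] and to infer changing mechanisms in graphical models [10]. Recent work treats interventions on the response in classification [11] and in Gaussian models [12]. The optimality of invariant sets and their finite-sample value are studied in [13], [14]. Transportability [15] and the restoration of a hidden variable from proxies [16] concern identification.

With one Gaussian child, our problem becomes empirical Bayes denoising, where Tweedie's formula [17] and Stein's identity [18] apply. Nearly parametric rates are known there [19], [20], and [21] treats covariates. Extensions to particular noise families are surveyed in [22]. Raphan and Simoncelli [23] and Torres [24] represent posterior means through an operator that has the likelihoods as eigenfunctions. We use the same eigenvalue relation. What we add is a sharp norm bound for its approximate solutions that is uniform over noise laws.

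Our proofs borrow three further ideas. Lemma 1 is an analogue, for entire functions, of an inequality of Erdélyi and Szabados for trigonometric polynomials [25]. Averaging two nearly optimal predictors comes from [7], [26]. The impossibility proof hides information in low-order digits, as in [27], and uses the private simultaneous messages of Feige, Kilian and Naor [28].

### B. Contribution and Structure

Section 2 formulates the problem. (I) We give the graphical criterion and the all-or-nothing law, with a positive result for models with feedback (Section 3). (II) We construct a nonparametric form of the IMP for general noise (Section 4). (III) We turn it into an algorithm with an oracle inequality that tolerates drifting environments and an inexact model (Sections 5 and 6). (IV) We determine the worst-case cost of missing labels in model selection (Section 6). The proofs are in the appendices.

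## 2. Background and Problem Formulation

Let $Z_0=Y$ and $Z_j=X_j$, $1\le j\le d$, be indexed by the nodes of a directed acyclic graph. We write $PA$, $CH$ and $MB$ for parents, children and Markov blanket. Fix a set $I\ni 0$ of intervened nodes. In environment $e$,

$$
X_j=\gamma_jY+\sum_{l=1}^dB_{jl}X_l+\varepsilon_j\quad(j\notin I),\qquad\quad Z_i=g_i^e(Z_{PA(i)},\eta_i)\quad(i\in I).\tag{1}
$$

All noise variables are independent, and the $\eta_i$ are uniform on $[0,1]$. The coefficients are nonzero exactly on the edges. They do not depend on $e$, and neither does the density $f_j$ of $\varepsilon_j$. An *environment* is any choice of measurable real functions $g_i^e$ with $|g_0^e|\le1$. A statement holds for *generic* coefficients if it holds outside a Lebesgue null set.

Let $\mathcal L_e(h)=\mathsf E_e(Y-h(X))^2$. Its minimizer $\mathsf E_e[Y\mid X]$ is a function of $X_{MB(Y)}$. A *dictionary* is a finite set $\mathcal H$ of measurable functions of $X_{MB(Y)}$ with values in $[-1,1]$. We study

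$$
\mathcal R_m(N)=\sup_{|\mathcal H|\le N}\ \inf_{\hat h}\ \sup_e\ \Big\{\mathsf E\,\mathcal L_e(\hat h)-\min_{h\in\mathcal H}\mathcal L_e(h)\Big\}.\tag{2}
$$

Here $\hat h$ is any predictor computed from $m$ independent copies of $X$ in environment $e$. The learner knows the graph, the set $I$ and the unintervened assignments. Training environments can reveal nothing more about the test environment, so lower bounds on (2) hold for any amount of training data. Theorem 3 covers estimated assignments.

**Definition 1.** A density $f$ is *regular* if $\log f+\psi$ is bounded on $\mathbb R$ for some convex $\psi$ with a Lipschitz derivative.

Gaussian, logistic and Laplace densities are regular, as is every density within constant factors of one of them. A regular density may be discontinuous, and its characteristic function may have zeros.

Throughout, $m\ge16$, $N\ge2$ and $\ell_m=(\log m)^3(\log\log m)^2$. The letters $c,C$ denote positive constants that may change from line to line, and $C_f$ depends only on $f$.

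## 3. Characterization of Learning without Test Labels

### A. Motivating Examples

**Example 1.** In the toy model of [4], $Y$ has parents $X_1,X_2$, and $X_3=Y+X_1+\varepsilon_3$ with $\varepsilon_3\sim\mathcal N(0,1)$. Let every node except $X_3$ be intervened, and put $V=X_3-X_1$. In every environment, Tweedie's formula gives
$$\mathsf E_e[Y\mid X]=V+\partial_v\log p_e(V\mid X_1,X_2).$$
The right side involves only the distribution of $X$.

**Example 2.** Let $X_1=Y+\varepsilon_1$ with Gaussian noise, and let $X_2$ be intervened, with parents $Y$ and $X_1$. Then $X_2$ can be a fair sign that is independent of $X_1$ but correlated with $Y$. Reversing this sign changes the optimal predictor and preserves the law of $X$, so learning is impossible.

Now insert an unintervened Gaussian node into the edge $X_1\to X_2$, or give $X_1$ a new unintervened Gaussian parent. Theorem 1 shows that either change restores nearly the supervised rate, including for predictors that use $X_2$.

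**Example 3.** Let $X_1=Y+\varepsilon_1$ and $X_2=Y+\varepsilon_2$ with Gaussian noise. Let $X_3$ and $X_4$ be intervened, with parents $\{Y,X_1\}$ and $\{Y,X_2\}$. Deconvolving $X_2$ identifies the law of $(Y,X_1,X_3)$, and deconvolving $X_1$ identifies that of $(Y,X_2,X_4)$. Conditional independence given $Y$ then identifies the joint law. Nevertheless, Theorem 1 shows that $\mathcal R_m(2)$ does not tend to zero.

### B. The All-or-Nothing Law

Let $CH^I=CH(Y)\cap I$ and $CH^U=CH(Y)\setminus I$. Let $\mathcal A$ consist of $Y$, the nodes of $CH^I$, and all their ancestors.

**Definition 2.** A node is *exposed* if it belongs to $I\cap\mathcal A$ or is a parent of a node in $I\cap\mathcal A$. A node is a *witness* if it belongs to $CH^U$ or is a parent of a node in $CH^U$.

Both sets can be found in time linear in the size of the graph. Every exposed node lies in $\mathcal A$.

**Theorem 1.** Suppose that the densities $f_j$ are regular.

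(a) If some unintervened child of $Y$ lies outside $\mathcal A$, then
$$\mathcal R_m(N)\le C\,\ell_m\frac{\log N}{m}\qquad\text{for all }m,N.\tag{3}$$

(b) If some witness is not exposed and the $f_j$ are Gaussian, then (3) holds for generic coefficients.

(c) If every witness is exposed, then for generic coefficients
$$\mathcal R_m(2)\ge c\qquad\text{for all }m.\tag{4}$$

The constants depend only on the graph and the unintervened assignments.

**Corollary 1.** For Gaussian noise and generic coefficients, (3) holds if some witness is not exposed, and (4) holds otherwise. The same is true for all regular noise if the graph is transitively closed, or if only one node is unintervened.

For the second assertion, note that every node of $\mathcal A$ is then exposed, so either (a) or (c) applies. In general, the Gaussian assumption in (b) cannot be dropped.

**Proposition 1.** Let $X_1=Y+\varepsilon_1$ and $X_3=X_1+\varepsilon_3$ with $\varepsilon_3\sim\mathcal N(0,1)$. Let $X_2$ be intervened, with parents $Y$ and $X_3$. The witness $X_1$ is not exposed. Yet there is a regular $f_1$ such that $\mathcal R_m(2)\ge\exp(-C\sqrt{\log m})$ for all large $m$.

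### C. Pivots and Feedback

Parts (a) and (b) follow from a reduction to one noisy measurement.

**Definition 3.** A predictor $X_k$ is a *pivot* for a vector $W$ of other predictors if there are $\gamma\ne0$, $b$ and a density $f$ such that, in every environment,
$$V:=(X_k-b^\top W)/\gamma=Y+\varepsilon,\qquad\varepsilon\sim f\text{ independent of }(W,Y).\tag{5}$$

Every unintervened child of $Y$ is a pivot for its non-descendants. Thus, even in case (c), predictors based only on these variables can be learned. Gaussian models have further pivots, and this remains true with cycles, a setting left for future work in [4].

Write the unintervened assignments as $\varepsilon_j=\sum_{l=0}^dA_{jl}Z_l$. Put $K_{kl}=\sum_{j\notin I}A_{jk}A_{jl}/\sigma_j^2$, where $\sigma_j^2=\operatorname{Var}(\varepsilon_j)$.

**Proposition 2.** Allow the graph to have cycles. Suppose that the $\varepsilon_j$ are Gaussian, that $(A_{jl})_{j,l\notin I}$ is invertible, and that the random vector $Z$ is almost surely the unique solution of (1). Suppose that $k\notin I$ is not a parent of an intervened node and that $K_{k0}\neq0$. Then $X_k$ is a pivot for all the other predictors, and $f$ is Gaussian.

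## 4. Invariant Matching Operators

We now work in model (5). Write $g_y=g(\cdot-y)$ for the translates of a function $g$.

**Theorem 2.** Let $g\in L^2(\mathbb R)$ be real and vanish outside $[-M,M]$, where $M\ge1$. For every $R\ge e$ there is a linear operator $S$ on real $L^2(\mathbb R)$ such that
$$\|S\|\le CM\log R,\qquad\sup_{|y|\le1}\|Sg_y-y\,g_y\|_2\le CMe^{-R}\|g\|_2.\tag{6}$$
The constant $C$ is absolute.

To see the connection with [4], take $g=f$ and integrate (6) against the conditional law of $Y$ given $W=w$. Up to an exponentially small error in $L^2$,
$$\mathsf E_e[Y\mid W=w,V=\cdot\,]\;p_e(\cdot\mid w)=S\,p_e(\cdot\mid w)\qquad\text{for every }e.$$
The conditional density plays the role of the prediction module, and $S$ plays the role of the invariant matching parameter. Accuracy $\beta$ requires a norm of only $O(\log\log(1/\beta))$.

Fast rates need a version in which the variance is controlled under the test distribution itself. Put $\|h\|_y^2=\mathsf E\,h(y+\varepsilon)^2$.

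**Corollary 2.** Let $f$ be regular. There are $\Lambda\ge1$ with $\Lambda^2\le C_f\ell_m$ and a linear map $T$, defined on bounded measurable functions, such that for all $h$ and all $|y|\le1$,
$$\|Th\|_y\le\Lambda\|h\|_y,\qquad\big|\mathsf E\,Th(y+\varepsilon)-y\,\mathsf E\,h(y+\varepsilon)\big|\le\Lambda m^{-1/2}\|h\|_y.\tag{7}$$

## 5. Algorithm

For a function $h(w,v)$, apply $T$ in the variable $v$ and fix a jointly measurable version. By (7), the observable quantity $Th(W,V)$ has almost the same mean as $Yh(W,V)$.

Let $P_m$ denote the average over the unlabeled sample, and let $\|u\|_m^2=P_mu^2$. Write $[x]_\tau$ for $x$ clipped to $[-\tau,\tau]$.

**Algorithm 1.** The inputs are $(W_i,V_i)_{i\le m}$, a regular density $f$, and a finite set $\mathcal H$ of functions of $(w,v)$ with values in $[-1,1]$.

1. Take $T$ and $\Lambda$ from Corollary 2, and set $\tau=1100\Lambda^2$.
2. For $g,h\in\mathcal H$, compute $\hat D(g,h)=P_m[\,g^2-h^2-2T(g-h)\,]_\tau$.
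3. Give each $g\in\mathcal H$ the score $s(g)=\max_{h\in\mathcal H}\{\hat D(g,h)-\|g-h\|_m^2/16\}$.
4. Choose $g_1,g_2\in\mathcal H$ to minimize $s(g_1)+s(g_2)-\|g_1-g_2\|_m^2/8$.
5. Return $\hat h=(g_1+g_2)/2$.

## 6. Generalization Error

### A. An Oracle Inequality

Let $(W_i,Y_i,V_i)$, $i\le m$, be independent with $|Y_i|\le1$. They need not be identically distributed, and they need not satisfy (5). Let $P$ be the average of their laws, and put $\mathcal L(h)=P(Y-h)^2$. Let $\bar P$ be the law of $(W,Y,Y+\varepsilon)$, where $(W,Y)\sim P$ and $\varepsilon\sim f$ is independent. The error of model (5) is measured by $\xi^2=\int(\sqrt{dP}-\sqrt{d\bar P})^2$.

**Theorem 3.** Let $|\mathcal H|\le N$ and $0<\delta<1$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathcal L(\hat h)\le\min_{h\in\mathcal H}\mathcal L(h)+C_f\,\ell_m\Big(\frac{\log(N/\delta)}m+\xi^2\Big).$$

The algorithm does not need to know $\delta$ or $\xi$. The bound does not depend on the dimension of $W$ or on the interventions.

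**Remark 1.** Every sample may come from a different environment. This covers the continuous environments of [4] without smoothness, and the environment variable may be included in $W$. Hidden confounding between $W$ and $Y$ is also allowed.

**Remark 2.** If $\gamma$, $b$ and $f$ are estimated from independent labeled training data, Theorem 3 applies conditionally on those data. The estimation error, and any mild intervention on the pivot, enter through $\xi^2$.

**Remark 3.** Suppose that (5) holds and that $\mathsf E_P[Y\mid W,V]$ lies in a class with a uniform $\beta$-net of size $N_\beta$. Running Algorithm 1 on the net gives expected excess risk at most $\beta^2+C_f\ell_m(\log N_\beta)/m$ over the optimal predictor. This is the usual entropy bound for regression with labels, up to the factor $\ell_m$.

### B. The Cost of Missing Labels

Consider model (5) with independent copies of an arbitrary pair $(W,Y)$, where $|Y|\le1$. Define $\mathcal S_m(N)$ as in (2), with dictionaries of functions of $(W,V)$, but require $\hat h\in\mathcal H$. With labels, the minimax rate for this selection problem is the classical $\sqrt{(\log N)/m}$.

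**Theorem 4.** Let $m/\log N$ exceed an absolute constant. For every bounded density $f$ with compact support,
$$\mathcal S_m(N)\le C_f\sqrt{\frac{\log N}m}\;\log\log\frac m{\log N}.$$
There is a single density $f$ on $[-1,1]$, with values in $[1/4,3/4]$, for which the reverse inequality holds with a positive constant for all such $m$ and $N$.

In particular, the factor $\log R$ in Theorem 2 is sharp.

## 7. Discussion

Invariant matching survives arbitrary nonlinear interventions, and in generic Gaussian models exposure determines exactly when it can replace labels. Several questions remain.

For non-Gaussian noise we have not classified the graphs between cases (a) and (c). Proposition 1 shows that the answer there depends on the noise. For cyclic graphs we prove only a positive result. The lower bound uses interventions of unbounded size and complexity, so restricted classes may have a different boundary.

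We assume that the response is bounded and that a pivot is known. Finally, $T$ is obtained by a projection in Hilbert space, and we make no claim about the cost of computing it.

## References

[1] J. Peters, P. Bühlmann, and N. Meinshausen, "Causal inference by using invariant prediction: identification and confidence intervals," *J. R. Stat. Soc. B*, 2016.

[2] M. Rojas-Carulla, B. Schölkopf, R. Turner, and J. Peters, "Invariant models for causal transfer learning," *J. Mach. Learn. Res.*, 2018.

[3] N. Pfister, E. G. Williams, J. Peters, R. Aebersold, and P. Bühlmann, "Stabilizing variable selection and regression," *Ann. Appl. Stat.*, 2021.

[4] K. Du and Y. Xiang, "Learning invariant representations under general interventions on the response," arXiv:2208.10027.

[5] Y. Chen and P. Bühlmann, "Domain adaptation under structural causal models," *J. Mach. Learn. Res.*, 2021.

[6] A. B. Tsybakov, "Optimal rates of aggregation," *COLT*, 2003.

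[7] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," *NeurIPS*, 2007.

[8] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, 1991.

[9] Z. Lipton, Y.-X. Wang, and A. Smola, "Detecting and correcting for label shift with black box predictors," *ICML*, 2018.

[10] K. Zhang, M. Gong, P. Stojanov, B. Huang, Q. Liu, and C. Glymour, "Domain adaptation as a problem of inference on graphical models," arXiv:2002.03278.

[11] A. Goddard and Y. Xiang, "Partial invariance for classification under structural causal models," arXiv:2611.02254.

[12] M. A. Javidian, "An expectation-maximization algorithm for domain adaptation in Gaussian causal models," arXiv:2601.03459.

[13] L. Kühne, F. Schur, and J. Peters, "Prediction-intervention games and invariant sets," arXiv:2605.16828.

[14] J. Kostin, K. Jalaldoust, E. Bareinboim, S. Kpotufe, and F. Yang, "How useful is causal invariance for domain adaptation in finite-sample settings?" arXiv:2606.12680.

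[15] J. D. Correa and E. Bareinboim, "From statistical transportability to estimating the effect of stochastic interventions," *IJCAI*, 2019.

[16] M. Kuroki and J. Pearl, "Measurement bias and effect restoration in causal inference," *Biometrika*, 2014.

[17] H. Robbins, "An empirical Bayes approach to statistics," *Proc. Third Berkeley Symp.*, 1956.

[18] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, 1981.

[19] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, 2009.

[20] J. Chen and Y. Wu, "Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation," arXiv:2605.02070.

[21] S. Ghosh, N. Ignatiadis, F. Koehler, and A. Lee, "Stein's unbiased risk estimate and Hyvärinen's score matching," arXiv:2502.20123.

[22] J. Tachella and M. Davies, "Self-supervised learning from noisy and incomplete data," arXiv:2601.03244.

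[23] M. Raphan and E. P. Simoncelli, "Least squares estimation without priors or supervision," *Neural Comput.*, 2011.

[24] S. Torres, "Tweedie calculus," arXiv:2604.14486.

[25] T. Erdélyi and J. Szabados, "On a generalization of the Bernstein–Markov inequality," *Algebra i Analiz*, vol. 14, no. 4, 2002.

[26] S. Mendelson, "An unrestricted learning procedure," *J. ACM*, 2019.

[27] R. D. Shah and J. Peters, "The hardness of conditional independence testing and the generalised covariance measure," *Ann. Statist.*, 2020.

[28] U. Feige, J. Kilian, and M. Naor, "A minimal model for secure computation," *STOC*, 1994.

[29] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[30] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Proofs of Proposition 2 and Theorem 1(a), (b)

**Proof of Proposition 2.** Let $A_*=(A_{jl})_{j,l\notin I}$ and $U=A_*^{-1}\varepsilon$. Solving the linear assignments gives constants $t_{li}$ such that
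$$X_l=U_l+\sum_{i\in I}t_{li}Z_i,\qquad l\notin I.\tag{8}$$
Substitute (8) into the intervened assignments. The result is a system for $Z_I$ whose solutions correspond one to one with those of (1). It does not involve $U_k$, because $k$ is not a parent of an intervened node. By uniqueness, $Z_I$ is almost surely a function of $(U_{-k},\eta)$. By (8), so is $(Z_l)_{l\ne k}$.

Put
$$\tilde\varepsilon=\sum_{j\notin I}A_{jk}\varepsilon_j/\sigma_j^2=\sum_{l=0}^dK_{kl}Z_l.$$
Then $\operatorname{Cov}(\tilde\varepsilon,U_l)=(A_*^{-1}A_*)_{lk}=0$ for $l\ne k$. Since $\tilde\varepsilon$ and $U$ are jointly Gaussian and independent of $\eta$, the variable $\tilde\varepsilon$ is independent of $(Z_l)_{l\ne k}$. Finally, $K_{kk}>0$ and
$$-\sum_{l\ge1}K_{kl}X_l/K_{k0}=Y-\tilde\varepsilon/K_{k0},$$
which is (5). ∎

**Proof of Theorem 1(a), (b).** It suffices to find a pivot with regular $f$ such that $(W,X_k)$ contains $X_{MB(Y)}$. Every dictionary then consists of functions of $(W,V)$. Integrating the tail bound of Theorem 3, with $\xi=0$, gives (3).

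(a) Let $k$ be the last node of $CH^U\setminus\mathcal A$ in a topological order. Its descendants lie outside $\mathcal A$, so no proper descendant of $k$ is a child of $Y$. Hence no proper descendant of $k$ belongs to $MB(Y)$. Take $W$ to be the predictors other than $X_k$ and its descendants. The noise in (5) is $\varepsilon_k/\gamma_k$, whose density is regular.

(b) By (a), we may assume that $CH^U\subseteq\mathcal A$. Then $\mathcal A$ contains $MB(Y)$ and all witnesses. Since $\mathcal A$ is closed under taking parents, we may restrict the model to it.

Let $k$ be an unexposed witness. Then $k\notin I$, and $k$ is not a parent of an intervened node in the restricted model. Moreover,
$$K_{k0}=-\gamma_k/\sigma_k^2+\sum_{j\in CH^U}B_{jk}\gamma_j/\sigma_j^2.$$
This is a nonzero polynomial in the edge coefficients, because $k$ is a witness. Outside its zero set, Proposition 2 provides the pivot. ∎

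## Appendix B. Proof of Theorem 1(c)

All witnesses are exposed, so $CH^U\subseteq\mathcal A$. If $CH^I$ is empty, it follows that $Y$ has no children. The environments $Y\equiv1$ and $Y\equiv-1$, with the two constant predictors, then give $\mathcal R_m(2)\ge1$. Assume from now on that $CH^I\ne\emptyset$.

In (8), $t_{li}$ is the sum of the coefficient products over the directed paths from $i$ to $l$ whose nodes after $i$ are unintervened. We assume that $t_{li}\ne0$ whenever such a path exists. This is the only use of genericity, and it holds in Examples 2 and 3.

For $l\notin I$, put $X_l^\circ=U_l+t_{l0}Y$. This is the value that $X_l$ would take if all intervened predictors were zero. For $k\in CH^U$, put
$$V_k=\gamma_kY+\varepsilon_k=X_k-\sum_lB_{kl}X_l=X_k^\circ-\sum_{l\notin I}B_{kl}X_l^\circ.$$
Let $E$ be the set of exposed unintervened nodes. The vector $V=(V_k)$ is a function of $X_{MB(Y)}$. Since the witnesses are exposed, it is also a function of $X_E^\circ$. The whole vector $X^\circ$ is in linear bijection with $(V,(\varepsilon_j)_{j\notin I\cup CH^U})$.

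**Step 1: a sign that is informative but independent of $X^\circ$.** For now let $Y=Y_0$ be uniform on $\{\pm1/2\}$ and independent of $\varepsilon$. Let $p_\pm$ be the density of $V$ given $Y_0=\pm1/2$, with $p_\pm=1$ if $CH^U$ is empty. Define
$$\varrho=\int\min(p_+,p_-)>0,\qquad a(\pm\tfrac12,v)=\pm\frac{\min(p_+(v),p_-(v))}{p_\pm(v)}.$$
By Bayes' rule, $\mathsf E[Y_0\mid X^\circ]$ is a function $h_0(V)$, and
$$\mathsf E[a(Y_0,V)\mid X^\circ]=0,\qquad\mathsf E[Y_0\,a(Y_0,V)]=\varrho/2.\tag{9}$$

Fix $0<\beta<1/2$. By martingale convergence, there are a quantizer $Q:\mathbb R\to\mathbb Z_q$ and a function $\hat a$ with values in $[-1,1]$ such that
$$\mathsf E|\hat a(Y_0,x)-a(Y_0,V)|\le\beta,\qquad x:=(Q(X_l^\circ))_{l\in E}.$$
Let $\Phi$ be an independent random table of signs with $\mathsf E\,\Phi(y,u)=\hat a(y,u)$ for $y=\pm1/2$ and $u\in\mathbb Z_q^E$.

**Step 2: revealing this sign and nothing else.** Draw $r$ uniformly from $\mathbb Z_q^E$. Draw independent fair signs $\kappa_l(u)$ for $l\in E$ and $u\in\mathbb Z_q^E$. Call $(\Phi,r,\kappa)$ the *key*; it takes finitely many values. For $s\in\{\pm1\}$, put
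$$u^*=x+r,\qquad\chi(u)=s\,\Phi(Y_0,u-r)\prod_{l\in E}\kappa_l(u).$$

The *transcript* $\Pi$ consists of the table $\chi$ and one part for each $l\in E$. Part $l$ lists $u_l^*$ and the signs $\kappa_l(u)$ for all $u$ with $u_l=u_l^*$. It can be computed from $x_l$ and the key. The table $\chi$ can be computed from $Y_0$ and the key.

The transcript determines
$$b(\Pi):=\chi(u^*)\prod_{l\in E}\kappa_l(u^*)=s\,\Phi(Y_0,x).$$
Given $(Y_0,X^\circ,\Phi)$, the transcript is uniform among all transcripts with this value of $b$. Indeed, $u^*$ and the listed signs are uniform. Each entry $\chi(u)$ with $u\ne u^*$ contains a sign $\kappa_l(u)$ that is not listed and occurs in no other entry.

**Step 3: realizing the transcript by interventions.** Let $J$ consist of the nodes of $CH^I$ that have no proper descendant in $CH^I$. Every node of $\mathcal A$ is in $J$ or is an ancestor of a node in $J$. No node of $J$ has a child in $\mathcal A$. Call the nodes of $I\cap\mathcal A$ other than $Y$ and those in $J$ *relays*. Intervened nodes outside $\mathcal A$ are set to zero.

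For each $l\in E$, fix a directed path from $l$ to $J$ whose second node is intervened. Such a path exists because $l$ is exposed. If the path meets $Y$, let it go from $Y$ directly to $J$. We pass $x_l$ along this path.

Relay $i$ outputs $\lambda_in_i$. Here $n_i$ is an integer in a fixed finite range that encodes the values $x_l$ routed through $i$. Choose $L$ so that the event
$$\mathcal G=\Big\{\max_{l\notin I}\big(|U_l|+|t_{l0}|\big)\le L\Big\}$$
has probability at least $1-\beta$. For an unintervened $p\in\mathcal A$, equation (8) reads
$$X_p=X_p^\circ+\sum_{\text{relays }i}t_{pi}\lambda_in_i.$$
Let the scales $\lambda_i$ grow so quickly that, for every such $p$, distinct tuples $(n_i)_{i:\,t_{pi}\ne0}$ give sums more than $2L$ apart. On $\mathcal G$, rounding $X_p$ to the nearest sum recovers both the tuple and $X_p^\circ$.

On $\mathcal G$, the second node of each path can therefore compute $x_l$. If a relay $i$ on the path knows $x_l$, so does the next intervened node. That node has as a parent either $i$ itself or an unintervened $p$ with $t_{pi}\ne0$.

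The response draws $Y_0$ and the key, and outputs $Y=Y_0+\vartheta$. The number $\vartheta\in[0,\vartheta_0]$ encodes the key and the values routed through $Y$, where $0<\vartheta_0\le\beta$ is chosen below. Each node of $J$ is a child of $Y$ and can read this information. It outputs an integer that encodes the parts of $\Pi$ whose paths end there. One node of $J$ also includes the table $\chi$.

This defines two environments $e_+$ and $e_-$. On $\mathcal G$ we have $X=\Psi(X^\circ,\Pi)$ for a map $\Psi$ that does not depend on $s$.

**Step 4: comparison with an ideal law.** Define a law $P_s^\circ$ of $(Y_0,X)$ as follows. Draw $(Y_0,X^\circ)$ as in Step 1, and then a sign $\zeta$ with conditional mean $a(Y_0,V)$. Draw $\Pi$ uniformly subject to $b(\Pi)=s\zeta$, and set $X=\Psi(X^\circ,\Pi)$.

The law of $(Y_0,X)$ in $e_s$ is within total variation distance $3\beta$ of $P_s^\circ$. There are three contributions.

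- The complement of $\mathcal G$ has probability at most $\beta$.
- The number $\vartheta$ is determined by the key and by $(\varepsilon_j)_{j\notin I\cup CH^U}$, since no child of $Y$ is an ancestor of $Y$. Given these and $Y_0$, replacing $Y$ by $Y_0$ translates each $V_k$ by $\gamma_k\vartheta$. Translation is continuous in $L^1$, so this costs at most $\beta$ when $\vartheta_0$ is small.
- By Step 2, it remains to replace $\hat a$ by $a$, which costs at most $\beta$.

By (9), $\zeta$ is a fair sign independent of $X^\circ$. Hence $X$ has the same law under $P_+^\circ$ and $P_-^\circ$. Under their equal mixture, $\Pi$ is independent of $(Y_0,X^\circ)$. Writing $\mathcal L_s^\circ$ for the risk under $P_s^\circ$, every predictor $h$ therefore satisfies
$$\tfrac12\big(\mathcal L_+^\circ(h)+\mathcal L_-^\circ(h)\big)\ge\mathcal L_0:=\mathsf E(Y_0-h_0(V))^2.$$

Take the dictionary $h_s=h_0(V)+s\,b(\Pi)\varrho/2$, for $s=\pm1$. These are functions of $X_{MB(Y)}$ with values in $[-1,1]$. By (9), $\mathcal L_s^\circ(h_s)=\mathcal L_0-\varrho^2/4$. Thus every learner has average excess risk at least $\varrho^2/4$ under the two ideal laws.

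We may assume that the learner takes values in $[-1,1]$. Passing to $e_\pm$ changes all risks by $O(\beta)$, and changes the law of the sample by at most $3m\beta$. Hence $\mathcal R_m(2)\ge\varrho^2/4-Cm\beta$. Letting $\beta\to0$ proves (4) with $c=\varrho^2/4$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 2

We write $\hat u(t)=\int e^{itx}u(x)\,dx$. Let $\mathcal B_\sigma$ be the space of entire functions that are $O(e^{\sigma|\operatorname{Im}z|})$, with norms taken on $\mathbb R$. We use two standard facts [29].

- Every $F\in\mathcal B_\sigma$ satisfies $|F(z)|\le\|F\|_\infty e^{\sigma|\operatorname{Im}z|}$.
- Every $F\in\mathcal B_\sigma\cap L^2$ is the Fourier transform of a function supported in $[-\sigma,\sigma]$. In particular, $\|F\|_\infty\le\sqrt{\sigma/\pi}\,\|F\|_2$.

**Lemma 1.** For $F,G\in\mathcal B_\sigma$ and $R\ge e$,
$$\|F'G\|_\infty\le C\sigma\big(\log R\,\|FG\|_\infty+e^{-R}\|F\|_\infty\|G\|_\infty\big).$$

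**Proof.** Rescale so that $\sigma=\|F\|_\infty=\|G\|_\infty=1$. Put $H=FG$ and $\beta=\|H\|_\infty\in(0,1]$. By translation and continuity, it suffices to bound $|F'(0)G(0)|$ when $H(0)\ne0$. Write $|H(0)|=\beta e^{-a}$, where $a\ge0$.

Let $z$ run over the zeros of $H$, with multiplicity. Jensen's formula gives
$$\sum_{|z|<r}\log(r/|z|)\le2r+a.$$
Taking $r=2$ shows that $\prod_{|z|\le1}(2/|z|)\le e^{4+a}$. Each factor is at least $2$, so their sum is at most their product. Using the radius $er$ shows that the number $n(r)$ of zeros with $|z|\le r$ is at most $2er+a$. Therefore
$$\sum_{|z|\le R}\frac1{|z|}\le e^{4+a}+\frac{n(R)}R+\int_1^R\frac{n(r)}{r^2}\,dr\le e^{4+a}+2e(1+\log R)+a.\tag{10}$$

The differentiated Poisson–Jensen formula states that
$$\frac{F'(0)}{F(0)}=\sum_{F(z)=0,\ |z|<R}\Big(\frac{\bar z}{R^2}-\frac1z\Big)+\frac1{\pi R}\int_0^{2\pi}\log|F(Re^{i\theta})|\,e^{-i\theta}\,d\theta.$$
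Each summand has modulus at most $1/|z|$, so the sum is bounded by (10). In the integral, replace $\log|F|$ by $\log|F|-R\le0$. By Jensen's formula and $|F(0)|\ge|H(0)|$, the integral term has modulus at most
$$\frac2R\big(R-\log|F(0)|\big)\le2+\frac{2a+2\log(1/\beta)}R.$$
Multiplying by $|H(0)|=\beta e^{-a}$ gives
$$|F'(0)G(0)|\le C\beta\log R+2\beta\log(1/\beta)/R.$$
Finally, $\beta\log(1/\beta)/R$ is at most $\beta$ if $\beta\ge e^{-R}$, and at most $e^{-R}$ otherwise. ∎

**Proof of Theorem 2.** By scaling, assume that $M=1$. Let $\nu$ be a real signed measure with finite support in $[-1,1]$. Put $F=\hat\nu$ and $G=\hat g$; both lie in $\mathcal B_1$.

Let $k_t(z)=\sin(z-t)/(z-t)$. Then $k_t(t)=1$, $k_t'(t)=0$, $\|k_t\|_\infty=1$ and $\|k_t\|_2^2=\pi$. Apply Lemma 1 to $Fk_t$ and $Gk_t$, and bound each supremum norm by an $L^2$ norm:
$$|F'(t)G(t)|\le C\log R\,\|FGk_t\|_2+Ce^{-R}\|Fk_t\|_2\|Gk_t\|_2.$$
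Square this, integrate over $t$, and use Plancherel's theorem. With $\alpha=C\log R$ and $\beta=Ce^{-R}$,
$$\|(y\nu)*g\|_2^2\le\alpha^2\|\nu*g\|_2^2+\beta^2\mathcal Q(\nu),\qquad\mathcal Q(\nu):=\int\|Fk_t\|_2^2\,\|Gk_t\|_2^2\,dt.\tag{11}$$

The form $\mathcal Q$ is quadratic and nonnegative. For the point mass $\delta_y$, it equals $2\pi^3\|g\|_2^2$. Let $\mathcal K$ be the Hilbert space obtained by completing the measures under $\mathcal Q$, modulo its null space. By (11),
$$(\alpha\,\nu*g,\ \beta\nu)\longmapsto(y\nu)*g$$
is a well-defined linear contraction from a subspace of $L^2\oplus\mathcal K$ into $L^2$. Extend it by continuity, and by zero on the orthogonal complement, to a contraction $\Gamma$.

Set $Su=\alpha\Gamma(u,0)$. Then $\|S\|\le\alpha$ and $yg_y-Sg_y=\Gamma(0,\beta\delta_y)$. This proves (6). ∎

**Proof of Corollary 2.** The tangent to $\psi$ at an integer $j$ gives a function $e_j(x)=c_je^{s_jx}$ such that
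$$f\le e_j\ \text{ on }\mathbb R,\qquad e_j\le C_ff\ \text{ on }[j-2,j+2].\tag{12}$$
Since $e^{-\psi}$ is log-concave and integrable, $f$ has exponential tails. Choose an integer $M$ with $2\le M\le C_f\log m$ and $\Pr(|\varepsilon|\ge M-1)\le1/m$.

Put $f^M=f\mathbf 1_{[-M,M]}$, $w_j=\sqrt{e_j}$ and $g^j=f^M/w_j$. By (12), $\|g^j\|_2\le1$. Let $S_j$ be the operator of Theorem 2 for $g^j$ and $R=\log m$. With $h_j=h\mathbf 1_{[j,j+1)}$, define
$$T_jh=w_j^{-1}S_j^*(w_jh_j),\qquad T=\sum_{j=-M}^{M-1}T_j.$$

For $|y|\le1$, the second inequality in (12) gives
$$e^{-s_jy}\|w_jh_j\|_2^2=\int h_j(x)^2e_j(x-y)\,dx\le C_f\|h_j\|_y^2.\tag{13}$$
The first inequality in (12) then gives
$$\|T_jh\|_y^2\le e^{-s_jy}\|S_j^*(w_jh_j)\|_2^2\le C_fM^2(\log R)^2\|h_j\|_y^2.$$
By the Cauchy–Schwarz inequality, $\|Th\|_y^2\le C_fM^3(\log R)^2\|h\|_y^2$. This is the first bound in (7).

For the bias, note that $f_y^M=e^{-s_jy/2}w_jg_y^j$. By (6) and (13),
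$$\Big|\int(T_jh-yh_j)f_y^M\Big|=e^{-s_jy/2}\big|\langle w_jh_j,\ S_jg_y^j-yg_y^j\rangle\big|\le\frac{C_fM}m\|h_j\|_y.$$
The sum over $j$ is at most $C_fM^{3/2}\|h\|_y/m$. The omitted parts of $\mathsf E\,Th(y+\varepsilon)$ and $y\,\mathsf E\,h(y+\varepsilon)$ are supported on $\{|\varepsilon|\ge M-1\}$. Together they contribute at most $m^{-1/2}(\|Th\|_y+\|h\|_y)$. Enlarging $C_f$ proves (7). ∎

## Appendix D. Proof of Theorem 3

For any function $\phi$ with $|\phi|\le t$,
$$|P\phi-\bar P\phi|\le2\xi(\bar P\phi^2)^{1/2}+t\xi^2,\qquad P\phi^2\le2\bar P\phi^2+2t^2\xi^2.\tag{14}$$
The same holds with $P$ and $\bar P$ exchanged. For densities $p$ and $\bar p$, these bounds follow from
$$p-\bar p=2\sqrt{\bar p}\,(\sqrt p-\sqrt{\bar p})+(\sqrt p-\sqrt{\bar p})^2,\qquad p\le2\bar p+2(\sqrt p-\sqrt{\bar p})^2.$$

Fix $g,h\in\mathcal H$, and put
$$u=g-h,\qquad v^2=\bar Pu^2,\qquad\Delta=g^2-h^2-2Yu,\qquad\tilde\Delta=g^2-h^2-2Tu,\qquad\phi=[\tilde\Delta]_\tau.$$
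Then $P\Delta=\mathcal L(g)-\mathcal L(h)$ and $|\Delta|\le\min(4,4|u|)$. Applying (7) conditionally on $(W,Y)$ gives
$$|\bar P\tilde\Delta-\bar P\Delta|\le2\Lambda v\,m^{-1/2},\qquad\bar P\tilde\Delta^2\le16\Lambda^2v^2.$$
Clipping changes the mean under $\bar P$ by at most $\bar P\tilde\Delta^2/\tau\le16v^2/1100$. By (14),
$$|P\phi-\bar P\phi|+|P\Delta-\bar P\Delta|\le C(\Lambda v\xi+\Lambda^2\xi^2),\qquad P\phi^2\le C(\Lambda^2v^2+\Lambda^4\xi^2).$$

Let $\lambda=\log(4N^2/\delta)$ and $r=\lambda/m+\xi^2$. Bernstein's inequality requires only independence. With probability at least $1-\delta$, it gives for all pairs $g,h$
$$|P_m\phi-P\phi|\le\sqrt{2\lambda P\phi^2/m}+2\tau\lambda/m,\qquad\big|\|u\|_m^2-Pu^2\big|\le\tfrac12Pu^2+Cr.\tag{15}$$
On this event, the preceding bounds add up to
$$|P_m\phi-P\Delta|\le\frac{16v^2}{1100}+C\Lambda v\sqrt r+C\Lambda^2r\le\frac{17v^2}{1100}+C\Lambda^2r.$$
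By (14) and (15), $v^2\le4\|u\|_m^2+Cr$. Since $68/1100<1/16$, we obtain, with $\rho=C\Lambda^2r$,
$$\big|\hat D(g,h)-\mathcal L(g)+\mathcal L(h)\big|\le\|g-h\|_m^2/16+\rho.\tag{16}$$

Let $h^*$ minimize $\mathcal L$ over $\mathcal H$. By (16), $s(h^*)\le\rho$, and every $g\in\mathcal H$ satisfies
$$\mathcal L(g)-\mathcal L(h^*)\le s(g)+\|g-h^*\|_m^2/8+\rho.\tag{17}$$
Put $D=\|g_1-g_2\|_m$. Comparing $(g_1,g_2)$ with $(g_1,h^*)$ in Step 4 of the algorithm gives
$$s(g_2)+\|g_1-h^*\|_m^2/8\le\rho+D^2/8.$$
The same holds with $g_1$ and $g_2$ exchanged. Adding these two inequalities and using (17) yields
$$\tfrac12\big(\mathcal L(g_1)+\mathcal L(g_2)\big)-\mathcal L(h^*)\le2\rho+D^2/8.$$
On the other hand,
$$\mathcal L(\hat h)=\tfrac12\big(\mathcal L(g_1)+\mathcal L(g_2)\big)-\tfrac14P(g_1-g_2)^2,$$
and (15) gives $\frac14P(g_1-g_2)^2\ge D^2/8-Cr$. Hence $\mathcal L(\hat h)-\mathcal L(h^*)\le C\Lambda^2r$. ∎

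## Appendix E. Proofs of Theorem 4 and Proposition 1

Both lower bounds use the following form of the Riemann–Lebesgue lemma, which follows by taking Fourier transforms. For $u,w\in L^1\cap L^2$,
$$(ue^{i\omega\cdot})*w\to0\quad\text{in }L^2\text{ and in }L^\infty,\qquad\text{as }|\omega|\to\infty.\tag{18}$$

### A. Proof of Theorem 4

*Upper bound.* Let $f$ vanish outside $[-M,M]$, where $M\ge1$. Apply Theorem 2 to $f$ with $R=\log(m/\log N)$, and put $Th=S^*(h\mathbf 1_{[-M-1,M+1]})$. For $|h|\le1$,
$$\mathsf E(Th)^2\le\|f\|_\infty\|S\|^2(2M+2)\le C_f(\log R)^2,\qquad|\mathsf E\,Th-\mathsf E\,Yh|\le C_fe^{-R}.$$
Select the $h\in\mathcal H$ that minimizes $P_m[h^2-2Th]_\tau$, where $\tau=\log R\cdot\sqrt{m/\log N}$. This criterion estimates $\mathcal L(h)-\mathsf EY^2$ with bias at most $C_f(e^{-R}+(\log R)^2/\tau)$. By Bernstein's inequality, its expected largest deviation from its mean is at most
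$$C_f\Big(\log R\sqrt{(\log N)/m}+\tau(\log N)/m\Big).$$
Both quantities are $O(\log R\sqrt{(\log N)/m})$, as required.

*Construction of the noise.* Let $\Theta(t)=(\sin(t/4)/(t/4))^2$. For each integer $R\ge1$, put
$$F_R(t)=\Theta(t)\prod_{j=1}^R\frac{4\pi j+t}{4\pi j-t}.$$
This function lies in $\mathcal B_{1/2}$. It vanishes at every nonzero multiple of $4\pi$, and to order at least two at the negative multiples. Moreover,
$$F_R(t)F_R(-t)=\Theta(t)^2,\qquad F_R(0)=1,\qquad F_R'(0)=\frac1{2\pi}\sum_{j\le R}\frac1j\ge\frac{\log R}{2\pi}.\tag{19}$$
On $\mathbb R$ we have $|F_R(t)|\le(27R)^R\min(1,16/t^2)$. Indeed, each factor with $|t-4\pi j|\ge1$ is at most $27R$ in modulus. At most one other factor occurs, and its denominator is absorbed by $\sin(t/4)$.

Take increasing frequencies $\omega_R\in4\pi\mathbb N$, and define $\nu_R$ and $g_R$ by
$$\hat\nu_R(t)=F_R(t-\omega_R)+F_R(-t-\omega_R),\qquad\hat g_R(t)=F_R(\omega_R-t)+F_R(\omega_R+t).$$
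These functions are real, even and supported in $[-1/2,1/2]$. They have integral zero and are bounded by $A_R=6(27R)^R$. Set $a_R=2^{-R-2}/A_R$ and
$$f=\tfrac12\mathbf 1_{[-1,1]}+\sum_{R\ge1}a_Rg_R.$$
This is a density with values in $[1/4,3/4]$ on $[-1,1]$. The zeros of the functions $F_R$ give
$$\hat f(\omega_R)=a_R,\qquad\hat\nu_R'(\omega_R)=F_R'(0).\tag{20}$$

By (18) and (19), $\hat\nu_R\hat g_R$ equals $\Theta(\cdot-\omega_R)^2+\Theta(\cdot+\omega_R)^2$ plus a term that tends to zero in $L^2$ as $\omega_R\to\infty$. Using (18) again, choose the frequencies inductively so that:

- $\|\nu_R*g_R\|_2\le C$;
- $\|\nu_R*(\frac12\mathbf 1_{[-1,1]}+\sum_{R'<R}a_{R'}g_{R'})\|_2\le a_R$;
- $\|\nu_{R'}*g_R\|_2\le a_{R'}$ for all $R'<R$.

It follows that
$$\|\nu_R*f\|_2\le Ca_R\qquad\text{for every }R.\tag{21}$$

*Lower bound.* Let $n=\lfloor\log_2N\rfloor$ and $R=\lfloor\sqrt{\log(m/n)}\rfloor$. Define $\theta$ by $\theta a_R=c\sqrt{n/m}$. When $m/n$ is large, $\theta\le1/(4A_R)$. With $q_0(y)=(1-|y|)_+$, the functions $q_\pm=q_0\pm\theta\nu_R$ are then densities bounded below by $q_0/2$.

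Let $W$ be uniform on $\{1,\dots,n\}$. For $s\in\{\pm1\}^n$, give $Y$ the density $q_{s_w}$ conditionally on $W=w$. Use the dictionary $h_s(w,v)=-s_w\sin(\omega_Rv)$. Since $\hat q_0'(\omega_R)=0$, equation (20) gives
$$\mathsf E_s[Y\sin(\omega_RV)\mid W=w]=-s_w\theta a_RF_R'(0).$$
Selecting $h_{s'}$ under $s$ therefore costs $4\theta a_RF_R'(0)$ times the fraction of coordinates in which $s'$ and $s$ differ.

The densities $q_\pm*f$ agree outside $[-3/2,3/2]$ and are at least $1/64$ on that interval. Suppose that $s$ and $s'$ differ in one coordinate. By (21), the Kullback–Leibler divergence between the laws of the two unlabeled samples is at most $C(m/n)\theta^2a_R^2=Cc^2$. For small $c$, Assouad's lemma [30] shows that every selector gets a constant fraction of the coordinates wrong in expectation, for some $s$. By (19), $\mathcal S_m(N)\ge c'\sqrt{n/m}\,\log R$, which is the claimed bound. ∎

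### B. Proof of Proposition 1

For integers $L\ge3$ and frequencies $\omega_L\in2\pi\mathbb N$, put
$$g_L(x)=e^{-2L}\cos(\omega_Lx)\mathbf 1_{\{|x|\le L\}},\qquad\alpha_L(y)=\cos((\omega_L+\pi)y)\mathbf 1_{\{|y|\le1\}}.$$
Then $f_1=\frac12e^{-|x|}+\sum_Lg_L$ is a density between $\frac14e^{-|x|}$ and $\frac34e^{-|x|}$, so it is regular. For $|v|\le L-1$, direct integration gives
$$(\alpha_L*g_L)(v)=0,\qquad((y\alpha_L)*g_L)(v)=e^{-2L}\Big(\frac1{2\omega_L+\pi}-\frac1\pi\Big)\sin(\omega_Lv).\tag{22}$$
Using (18) as above, choose the frequencies so that $\alpha_L*(f_1-g_L)$ and $(y\alpha_L)*(f_1-g_L)$ are bounded in absolute value by $e^{-L^2}$ for every $L$.

Let $Y$ be uniform on $[-1,1]$. In environment $s=\pm1$, let $X_2$ be a sign with conditional mean $s\,\alpha_L(Y)\mathbf 1_{\{|X_3|\le1\}}$. By the first identity in (22) and the Gaussian tail of $\varepsilon_3$, the two laws of $X$ are at total variation distance $\beta\le Ce^{-(L-2)^2/2}$.

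Put $t(X)=X_2\sin(\omega_LX_1)\mathbf 1_{\{|X_1|\le1\}}$. For large $L$, the second identity in (22) gives
$$\big|\mathsf E_+[Yt(X)]-\mathsf E_-[Yt(X)]\big|\ge ce^{-2L}.$$
Let the dictionary consist of the two optimal predictors $h_\pm$. The last display implies $\mathsf E_+|h_+-h_-|\ge ce^{-2L}-2\beta$. For large $L$, the two excess risks of any predictor with values in $[-1,1]$ therefore sum to at least
$$\tfrac12\mathsf E_+(h_+-h_-)^2-4\beta\ge c'e^{-4L}.$$
Take $L=\lceil C\sqrt{\log m}\rceil$, so that $m\beta\le1/2$. Le Cam's two-point argument [30] gives $\mathcal R_m(2)\ge c'e^{-4L}/4$, which proves the proposition. ∎
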